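# BRACED UNITS REPLACE ANCHORS IN INCIDENCE-STRUCTURED LATENT CAUSAL DISCOVERY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An incidence-structured spatial factor links $D$ latent time series to $L$ sites through $M$ known membership units. Its latents are known to be identifiable under unknown site-specific observation maps when every mode has an anchor, a site lying in a single unit, and bridge sites connect all modes. Anchors disappear once memberships overlap heavily. We show that, for almost all amplitudes, an anchor can be replaced by a *braced unit*, which a rank computation certifies. We also replace connectivity by a weaker bridge condition that is necessary. On dense random committee hypergraphs with all units assigned, small membership probability and few modes, the new condition is asymptotically optimal. Identification then has a sharp threshold at $L=\max\{m_{\max},M/(D-1)\}$, where $m_{\max}$ is the largest number of units in a mode. It is therefore possible with far fewer sites than units and no zero loading, in a regime where anchors need superpolynomially many sites. Finally, on a random incidence, a footprint of $90M$ sites replaces an anchor simultaneously for all assignments and all amplitudes, and this order is optimal.

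## 1 INTRODUCTION

A causal graph among latent time series can be interpreted only if the data determine the latent coordinates. In spatiotemporal models this burden falls on the spatial factor, the matrix that says how each site loads on each latent mode (Wang et al., 2025; Brouillard et al., 2026).

Anonymous (2027) builds this factor from a known hypergraph. Each unit, such as a region or a committee, is given to at most one mode with an unknown amplitude, and each site reports an unknown invertible function of its mixture. The main theorem of that paper identifies the latents up to permutation, scaling and translation under two conditions: every mode has an anchor site, and the graph of modes that share a site is connected. Two further results dispense with anchors, but each concerns a specific incidence family with $D\ge M-1$.

Anchors are costly. If each site joins each unit independently with probability $p$, a site is an anchor with probability at most $Mp(1-p)^{M-1}$. For $p=M^{-1/2}$, the first anchor needs $e^{(1-o(1))\sqrt M}$ sites. We show that for ten modes with $M/10$ units each and generic amplitudes, $(1+o(1))M/9$ sites are necessary and sufficient.

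The idea is to isolate a unit algebraically. Suppose that the sites outside a unit leave only finitely many explanations of the other units, up to scale. A competing model then has a single number, its own amplitude for that unit, with which to fit all sites inside the unit. We prove that it can do so only by placing the unit on the true latent axis. Our contributions are:

- An identifiability theorem for arbitrary incidences that weakens both conditions of Anonymous (2027, Theorem 1) and contains that result as a special case (Sections 4 and 5);
- A sharp threshold on random committee hypergraphs, which the new condition attains and above which the assignment and amplitudes are identified too (Section 6.1);
- A non-asymptotic anchor-free guarantee of optimal order that needs no genericity and allows unassigned units (Section 6.2).

## 2 RELATED WORK

**Identifiability with site-specific maps.** Lyu & Fu (2022) remove coordinate-wise nonlinearities for generic mixing matrices, which leaves an arbitrary linear mixing of the latents. The closest work is Anonymous (2027), which resolves this mixing through anchors. We take from it the model, the reparameterization lemma, the anchor argument and the use of Gaussian covariances to separate latent laws.

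**Conditions on the support.** Anchors are standard in nonnegative factorization and deep generative models (Donoho & Stodden, 2003; Moran et al., 2022). Recent work replaces them by weaker conditions on which observations depend on which latents (Sturma et al., 2026; Zheng et al., 2026; Cui & Xu, 2026), with an exact characterization for Boolean factor models (Lin & Xu, 2026). The factors in Theorem 2 have no zero entry near the threshold, so their support does not distinguish the modes.

**Blind calibration.** The anchor-free cyclic family of Anonymous (2027) rests on the rank test of Li et al. (2017) for unknown row gains. Li et al. (2016) obtain optimal or nearly optimal sample complexities for that problem with generic dictionaries. In our notation they need $L>M$, or $L$ larger than twice the number of assigned units. Our dictionary is binary, the right factor is unknown, and $L$ may be far below $M$.

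**Rigidity and random rank.** Our conditions follow the rigidity theory of frameworks (Asimow & Roth, 1978). The template for a braced unit is the theorem of Tanigawa (2015) that a graph which stays rigid after any vertex is deleted is globally rigid. Field-theoretic arguments of the kind we use appear in Jackson et al. (2006). Gortler et al. (2019) treat unknown combinatorial labels, and Cruickshank et al. (2023) treat hypergraph measurements. Here a competitor may change the assignment, the gains and the latent basis together, and we give a direct proof. The probabilistic tools adapt the subspace bound of Odlyzko (1988), the passage from biased to uniform bits used by Dinur et al. (2019), and the degree counting of Heintz & Schnorr (1980).

## 3 PROBLEM SETUP

**Incidence and factor.** Let $H\in\{0,1\}^{L\times M}$ be the incidence of sites $V$ and units $E$, and let $D\ge2$. An assignment $\sigma:E\to\{0,1,\dots,D\}$ gives each mode $d\in[D]$ at least one unit, and the value $0$ leaves a unit unassigned. For a vector $\beta$ indexed by assigned units, put $A(\beta)_{ed}=\beta_e\mathbf 1[\sigma(e)=d]$. The matrix $A=A(\alpha)$ and the factor $F=HA$ are *legal* when the amplitudes $\alpha_e$ are positive. Anonymous (2027) also includes unit weights and a degree normalization. We absorb the former into $\alpha$ and the latter into the observation maps.

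We write $F_v^\top$ for a row of $F$ and $\mathbf e_d$ for a standard basis vector. The *footprint* of mode $d$ is the set of sites with $F_{vd}>0$. A site of the footprint is an *anchor* if it lies in exactly one unit, and a *bridge* if it lies in another footprint as well. Amplitudes are *generic* when they are algebraically independent over $\mathbb Q$, which holds for Lebesgue-almost every $\alpha$.

**Observations and standing assumptions.** The signal at site $v$ and time $t\in[T]$ is
$$X_v^{(t)}=g_v\big(F_v^\top Z^{(t)}\big)+\varepsilon_v^{(t)}.$$
We keep the assumptions of Anonymous (2027).

- (A0) All compared models share one noise law. Its coordinates are independent of each other and of $Z$, and their characteristic functions are nonzero almost everywhere.
- (A1) Every $g_v$ is a $C^2$ diffeomorphism of $\mathbb R$ onto itself.
- (A2) $F$ has rank $D$.
- (A3) Each $Z^{(t)}$ has support $\mathbb R^D$. The latents may be dependent.

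**Identifiability target.** Two models are *equivalent* if they have legal factors on the same $H$, satisfy (A0) to (A3), and give $X^{(1:T)}$ the same law. We call $F$ *identifying* if it has rank $D$ and, for every model with factor $F$, the latents $\hat Z$ of every equivalent model satisfy
$$Z^{(1:T)}\overset d=\big(J_0\hat Z^{(t)}+z_0\big)_{t\in[T]}\tag{1}$$
for some monomial matrix $J_0$ and vector $z_0$. The competing model may use any assignment, and its amplitudes are never assumed generic.

## 4 BRACED UNITS

**Motions and cores.** Let $C$ be a set of sites. Suppose that the set $E(C)$ of units meeting $C$ is nonempty and contains only assigned units, and put $I(C)=\sigma(E(C))$. Write $H_C$ for $H$ restricted to $C\times E(C)$ and $F_C$ for $F$ restricted to $C\times I(C)$. A *motion* of $C$ is a triple $(\dot c,\dot\alpha,N)\in\mathbb R^C\times\mathbb R^{E(C)}\times\mathbb R^{I(C)\times I(C)}$, where $N$ has zero diagonal, such that
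$$H_C\,A(\dot\alpha)=\operatorname{diag}(\dot c)F_C+F_CN.\tag{2}$$
Here $A(\dot\alpha)$ is restricted to $E(C)\times I(C)$. A motion is a first-order change of amplitudes that site gains and a mixing of modes can imitate. The multiples of $(\mathbf 1,\alpha,0)$ are *trivial* motions.

**Definition 1** (Core). The set $C$ is a *core* if all its motions are trivial for generic $\alpha$.

**Definition 2** (Braced unit). An assigned unit $e$ is *braced* if there is a core $C$ such that:

1. $e\notin E(C)$ and $\sigma(e)\in I(C)$;
2. $e$ contains three sites whose other units all lie in $E(C)$ and whose rows $F_v$, for generic $\alpha$, do not lie on one affine line.

Both notions depend only on $H$ and $\sigma$. They are local, since a core may involve few modes and nothing is required of distant units.

**Checking the condition.** The coefficients of the linear system (2) are integer polynomials in $\alpha$, so its rank is largest at generic $\alpha$. To certify a core, it is therefore enough to find one real vector $\alpha$, with zeros allowed, at which the solution space is a line. When all units are assigned, the natural candidate for $C$ is the set of sites outside $e$.

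**Example.** Assign units $1,2,3$ to the first mode and $1',2',3'$ to the second. Take eleven sites, each named by the two units that contain it:
$$\underbrace{12,\ \ 1'2',\ \ 11',\ \ 21',\ \ 12'}_{C},\qquad 31,\ \ 31',\ \ 32',\qquad 3'1',\ \ 3'1,\ \ 3'2.$$
There is no anchor. The first two sites force $N=0$ in (2). The next three force $\dot\alpha_f/\alpha_f$ to be constant on $\{1,2,1',2'\}$, so $C$ is a core. The two remaining triples show that $3$ and $3'$ are braced.

## 5 IDENTIFIABILITY

The results of this section hold for every incidence. Appendix A contains their proofs.

**Reduction to rivals.** A *rival* of $F$ is a triple $(\hat A,R,c)$, with $\hat A$ legal, $R\in\mathbb R^{D\times D}$ invertible and every $c_v\ne0$, such that
$$H\hat AR=\operatorname{diag}(c)F.\tag{3}$$
Mode $d$ is *pinned* if, in every rival, some row of $R$ is a multiple of $\mathbf e_d^\top$. Lemma 2 shows that a factor of rank $D$ is identifying exactly when every mode is pinned and has a bridge. Lemma 3 shows that a braced unit pins its mode.

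**Theorem 1** (Braced units in place of anchors). *Let $F$ be a legal factor of rank $D\ge2$ that satisfies:*

*(B1) Every mode has an anchor or a braced unit.*

*If some mode has no anchor, assume also that the amplitudes are generic. Then the latents are determined up to a permutation and coordinate-wise diffeomorphisms. Moreover, $F$ is identifying if and only if:*

*(B2) Every mode has a bridge.*

The anchor condition of Anonymous (2027, Theorem 1) implies (B1) with no genericity requirement, and its connectivity condition implies (B2). That theorem is thus a special case. Condition (B2) allows the modes to form several groups that share no site. It is automatic for a mode with a braced unit, because three non-collinear rows cannot all lie on one axis.

**Motions obstruct identification.** The linear system that defines cores also gives a necessary condition.

**Proposition 1.** *Let the amplitudes be generic. If $HA(\dot\alpha)=\operatorname{diag}(\dot c)F+FN$ has a solution in which $N\ne0$ has zero diagonal, then $F$ is not identifying.*

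**Transfer to the causal graph.** The conditional graph result of Anonymous (2027, Proposition 2) uses the factor only through (1). It therefore applies to every identifying factor found here.

## 6 RANDOM COMMITTEE HYPERGRAPHS

In this section the entries of $H$ are independent Bernoulli variables with parameter $0<p\le1/2$. Each unit is then a uniformly random committee of binomial size. Proofs are in Appendices B and C.

### 6.1 A SHARP THRESHOLD

Let $M\to\infty$. The quantities $L$, $D$, $p$ and $\sigma$ may depend on $M$ but not on $H$. Let $m_d$ be the number of units of mode $d$, with extremes $m_{\min}$ and $m_{\max}$, and put
$$L^\star=\max\Big\{m_{\max},\ \frac{M}{D-1}\Big\}.$$

**Theorem 2** (Threshold for identification). *Suppose that all units are assigned and that $p\,m_{\min}/\log M\to\infty$. Fix $0<\delta<1$. Each of the following holds with probability tending to one.*

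*(a) If $(1-p)L\ge(1+\delta)(L^\star+128D)$, then every unit is braced. For all generic amplitudes, $F$ is identifying, and every equivalent model has the same matrix $A$ up to permutation and scaling of its columns.*

*(b) If $L\le(1-\delta)L^\star$, then no generic amplitudes make $F$ identifying.*

*In particular, if $p\to0$ and $D=o(L^\star)$, then $L^\star$ is a sharp threshold both for (B1) together with (B2) and for identification.*

The two terms of $L^\star$ reflect two obstructions. Below $m_{\max}$, the units of the largest mode span all site patterns, so that mode can absorb a small multiple of another. Below $M/(D-1)$, the $M$ amplitudes can move all $L(D-1)$ loading ratios freely.

Under the hypothesis of Theorem 2, the expected number of anchors is at most $LMe^{-p(M-1)}$, and the expected number of zeros of $F$ is at most $LDe^{-pm_{\min}}$. Both tend to zero whenever $L$ is polynomial in $M$.

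### 6.2 ALL ASSIGNMENTS AND ALL AMPLITUDES

With larger footprints, the assignment and the amplitudes may be chosen after seeing $H$, and any number of units may be unassigned.

**Theorem 3** (Large footprints in place of anchors). *For all $L$, $M$ and $0<p\le1/2$, the following holds with probability at least $1-3e^{-M}$. For every $D\ge2$ and every legal factor, each mode whose footprint has at least $90M$ sites is pinned. Hence every legal factor of rank $D$ whose footprints are all this large is identifying if and only if (B2) holds.*

The number $90$ cannot be replaced by a constant below one. To see this, apply Theorem 2(b) with $p=1/2$, two equal modes and $L=\lfloor(1-\delta)M\rfloor$. With high probability both footprints contain every site, yet identification fails.

## 7 CONCLUSION

Heavily overlapping memberships identify latent coordinates without any private site. A braced unit does the work of an anchor on every incidence. In the regime of Theorem 2 with $p\to0$ and $D=o(L^\star)$, braced units appear, to first order, as soon as identification is possible.

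Condition (B1) is not necessary on every incidence: the six-site example of Anonymous (2027, Theorem 2) is identifying and has neither anchors nor braced units. The best constant in Theorem 3 remains open. Like the theorem they extend, our results concern the population law, a shared noise law and the unsmoothed factor.

## A PROOFS FOR ARBITRARY INCIDENCES

### A.1 Reduction to rivals

**Lemma 1** (Anonymous, 2027, Lemmas 1 and 2). *For equivalent models there is a $C^2$ diffeomorphism $\Theta$ of $\mathbb R^D$ with $Z^{(1:T)}\overset d=(\Theta(\hat Z^{(t)}))_t$ and $F_v^\top\Theta(z)=g_v^{-1}\circ\hat g_v(\hat F_v^\top z)$ for all $v$ and $z$.*

*Proof.* We recall the argument. By (A0), the characteristic function of the noise can be cancelled, so the noiseless processes have the same law. By (A1) and (A2), the map $m(z)=(g_v(F_v^\top z))_v$ is a $C^2$ embedding with closed image, and so is its counterpart $\hat m$. By (A3), both images equal the support of the noiseless signal at one time. Take $\Theta=m^{-1}\circ\hat m$. □

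**Lemma 2** (Exact reduction). *Let $F$ be legal of rank $D$. If all modes are pinned, then $\Theta$ is coordinate-wise up to a permutation. The factor is identifying if and only if all modes are pinned and (B2) holds.*

*Proof.* Differentiating the identity in Lemma 1 gives
$$F\,\Theta'(z)=\operatorname{diag}(\kappa(z))\hat F,\qquad\kappa_v(z)\ne0.\tag{4}$$
Thus $(\hat A,\Theta'(z)^{-1},1/\kappa(z))$ is a rival for every $z$. If all modes are pinned, $\Theta'(z)$ is monomial. Its permutation is locally constant, hence constant. After relabeling the competing modes, $\Theta(z)=(\vartheta_d(z_d))_d$.

If a site lies in the footprints of $d$ and $d'\ne d$, its row in (4) shows that $\vartheta_d'(z_d)/\vartheta_{d'}'(z_{d'})$ does not depend on $z$. Hence $\vartheta_d$ is affine. Under (B2) this holds for every $d$, which gives (1).

For the converse, let the $Z^{(t)}$ be independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ positive diagonal. Suppose first that some mode is not pinned. Then some rival has a non-monomial $R$, and a column of $R$ has nonzero entries in two rows $i\ne j$. Choose $\Sigma$ with $\sum_d\Sigma_{dd}R_{id}R_{jd}\ne0$. The model with factor $H\hat A$, latents $\hat Z=RZ$ and maps $\hat g_v(y)=g_v(y/c_v)$ is equivalent. Its latents are correlated, so (1) fails.

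Suppose next that mode $d$ has no bridge. Replace $Z_d$ by $\sinh Z_d$, and on the footprint of $d$ replace $g_v(y)$ by $g_v(F_{vd}\operatorname{arsinh}(y/F_{vd}))$. The observations are unchanged. The new latents are not Gaussian, so (1) fails again. □

### A.2 A braced unit pins its mode

We use one standard fact. If a real number $x$ is transcendental over a subfield $K\subset\mathbb R$, then some derivation $\partial:\mathbb R\to\mathbb R$ vanishes on $K$ and has $\partial x=1$. To obtain it, complete $x$ to a transcendence basis and extend $\partial/\partial x$ through the remaining separable algebraic extension (Lang, 2002, Chapter VIII, §5).

**Lemma 3** (Bracing). *Let the amplitudes be generic. Every core $C$ satisfies $\operatorname{rank}F_C=|I(C)|$. If $e$ is braced and $d=\sigma(e)$, then in every rival, row $e$ of $\hat AR$ is a nonzero multiple of $\mathbf e_d^\top$. In particular, $d$ is pinned.*

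*Proof.* Write $E'=E(C)$ and $I=I(C)$.

*Step 1: rank.* Suppose that $F_Cu=0$ with $u\ne0$, and fix $i\in I$. Let $N$ have $i$-th column $u-u_i\mathbf e_i$ and all other columns zero. Let $\dot\alpha=-u_i\alpha$ on the units of mode $i$ and $\dot\alpha=0$ elsewhere. Then $(0,\dot\alpha,N)$ is a nontrivial motion, which is impossible.

*Step 2: on the core, a rival is algebraic over the true amplitudes.* Let $C$ be a core that braces $e$. Take a rival with assignment $\hat\sigma$ and amplitudes $\hat\alpha$. Put $\hat F=H\hat A$ and $\hat I=\hat\sigma(E')\setminus\{0\}$, and let $r_j^\top$ be the rows of $R$. The rows of $\hat F$ indexed by $C$ are supported in $\hat I$. By (3) and Step 1 they have rank $|I|$, so $|\hat I|\ge|I|$.

Rescale $R$ and $c$ together so that $c_{v_0}=1$ for some $v_0\in C$. Then rescale the columns of $\hat A$ by positive numbers, and the rows of $R$ inversely, so that each mode in $\hat I$ has a unit of $E'$ with amplitude one. These operations only multiply $\hat AR$ by a nonzero scalar. Define
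$$\hat K=\mathbb Q\big(\hat\alpha_f:f\in E',\ \hat\sigma(f)\ne0\big),\qquad K_0=\mathbb Q\big(\alpha_f/\alpha_{f'}:f,f'\in E',\ \sigma(f)=\sigma(f')\big).$$
By the normalization and by genericity, their transcendence degrees over $\mathbb Q$ satisfy
$$\operatorname{trdeg}\hat K\le|E'|-|\hat I|\le|E'|-|I|=\operatorname{trdeg}K_0.\tag{5}$$

Let $\partial$ be any derivation of $\mathbb R$ that vanishes on $\hat K$, and put $B=R^{-1}\partial R$. For $v\in C$ we have $\partial\hat F_v=0$. Applying $\partial$ to $\hat F_v^\top R=c_vF_v^\top$ therefore gives
$$\partial F_v^\top=-\frac{\partial c_v}{c_v}F_v^\top+F_v^\top B.$$
So we obtain a motion of $C$ by taking
$$\dot c_v=-\partial c_v/c_v,\qquad\dot\alpha_f=\partial\alpha_f-B_{\sigma(f)\sigma(f)}\alpha_f,$$
and letting $N$ be the off-diagonal part of $B$ restricted to $I\times I$. This motion is trivial and has $\dot c_{v_0}=0$, so it is zero. Hence $\partial c_v=0$ on $C$, and $\partial\alpha_f/\alpha_f$ depends only on $\sigma(f)$ for $f\in E'$. Thus $\partial$ vanishes on $K_0$.

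Since $\partial$ was arbitrary, the elements of $K_0$ and the gains $c_v$, $v\in C$, are algebraic over $\hat K$. Equality therefore holds throughout (5). It follows that $|\hat I|=|I|$ and that the elements of $\hat K$ are algebraic over $K_0$.

Let $K$ be the field of real numbers algebraic over $\mathbb Q(\alpha_f:f\in E')$. It contains $\hat K$ and the gains on $C$. The $C\times\hat I$ submatrix of $\hat F$ has full column rank and entries in $K$. Solving (3) on $C$ expresses each $r_j$, $j\in\hat I$, as a $K$-linear combination of the vectors $F_v$, $v\in C$. These $r_j$ therefore lie in $K^D$ and form a basis of the coordinate subspace $\mathbb R^I$.

*Step 3: the remaining amplitude.* Since $e\notin E'$, the number $\alpha_e$ is transcendental over $K$. Let $w^\top$ be row $e$ of $\hat AR$. At each of the three sites of Definition 2,
$$F_v=P_v+\alpha_e\mathbf e_d,\qquad c_vF_v=Q_v+w,$$
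where $P_v,Q_v\in K^D\cap\mathbb R^I$ are the contributions of the units in $E'$. As $d\in I$, we get $w\in\mathbb R^I$. The vector $w$ is zero or a multiple of some $r_j$, and the rows of $R$ are independent. Hence $w=\beta r$ with $\beta\in\mathbb R$ and $r=r_j$ for some $j\in\hat I$.

Taking exterior products eliminates $c_v$:
$$P_v\wedge Q_v+\alpha_e\,\mathbf e_d\wedge Q_v+\beta\,P_v\wedge r+\alpha_e\beta\,\mathbf e_d\wedge r=0.\tag{6}$$
The three rows are not collinear, so two of the sites satisfy $(P_v-P_{v'})\wedge r\ne0$. Subtracting their equations cancels the last term. Solving for $\beta$ in a nonzero coordinate gives $\beta=s+t\alpha_e$ with $s,t\in K$.

Now (6) is a polynomial relation for $\alpha_e$ over $K$, so all its coefficients vanish. If $t=0$, the linear coefficient gives $\mathbf e_d\wedge(Q_v+w)=0$. All three rows $F_v$ then lie on the line $\mathbb R\mathbf e_d$, a contradiction. So $t\ne0$, and hence $\beta\ne0$. The quadratic coefficient gives $\mathbf e_d\wedge r=0$. □

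**Proof of Theorem 1.** If $v$ is an anchor of mode $d$ in unit $e$, row $v$ of (3) says that row $e$ of $\hat AR$ equals $c_v\alpha_e\mathbf e_d^\top\ne0$. So $d$ is pinned, whatever the amplitudes. Lemma 3 pins the other modes, and Lemma 2 completes the proof. □

**Proof of Proposition 1.** We may assume that $F$ has rank $D$. For positive $c,\beta$ and invertible $R$, let $\Psi(c,\beta,R)=\operatorname{diag}(c)^{-1}HA(\beta)R$. Multiplying $c$ entrywise by a fixed positive vector, or $R$ on the right by a fixed invertible matrix, composes $\Psi$ with a linear isomorphism. The rank of its differential therefore depends only on $\beta$.

This rank is maximal at the generic point $\alpha$, so it is constant near $(\mathbf 1,\alpha,\mathrm{Id})$. By the constant rank theorem, $\Psi^{-1}(F)$ is a manifold near that point, with tangent space the kernel of the differential. The kernel contains $(\dot c,\dot\alpha,-N)$. Hence there is a curve of rivals with $R=\mathrm{Id}-sN+o(s)$. For small $s\ne0$ this matrix is not monomial, and Lemma 2 applies. □

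## B PROOF OF THE THRESHOLD

### B.1 Two tools

For vectors $a,b,x,y$ indexed by units, define the quadratic form
$$q_{a,b,x,y}(h)=(a^\top h)(y^\top h)-(b^\top h)(x^\top h).$$
For a set $U$ of units, $a_U$ denotes restriction and $\mathbb R^U$ the space of vectors supported in $U$.

**Lemma 4** (Restriction). *Let $h$ have independent Bernoulli($p$) entries, and let $U$ contain each unit independently with probability $2p$.*

*(i) For any family of quadratic forms, the probability that some member is nonzero at $h$ is at least one quarter of the probability that some member is not identically zero on $\mathbb R^U$.*

*(ii) If $q_{a,b,x,y}$ vanishes on $\mathbb R^U$ and $a_U,b_U$ are linearly independent, then $(x_U,y_U)=t(a_U,b_U)$ for some $t\in\mathbb R$.*

*Proof.* (i) Generate $h$ as the indicator of a uniformly random subset of $U$. Replacing $h_f^2$ by $h_f$ turns a nonzero quadratic form into a nonzero multilinear polynomial of degree at most two. Fix a monomial of top degree. For every setting of the other variables, the polynomial is nonzero at one or more of the at most four settings of the variables in that monomial.

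(ii) On $\mathbb R^U$, the linear form $a^\top h$ divides $(b^\top h)(x^\top h)$ and does not divide $b^\top h$. So $x_U=ta_U$, and cancellation gives $y_U=tb_U$. □

A set $\Pi\subseteq[n]\times[D]$ is a *pivot set* for a subspace $Y\subseteq\mathbb R^{n\times D}$ if restriction to $\Pi$ is an isomorphism from $Y$ onto $\mathbb R^\Pi$. Positions outside $\Pi$ are *free*.

**Lemma 5** (Pivoting). *Suppose that column $d$ has $j\ge1$ free positions, and let $h\in\{0,1\}^n$ have independent Bernoulli($p$) entries.*

*(i) With probability at least $1-(1-p)^j$, the matrix $h\mathbf e_d^\top$ is not in $Y$, and adding one free position of column $d$ to $\Pi$ gives a pivot set for $Y+\mathbb Rh\mathbf e_d^\top$.*

*(ii) Repeat this step with independent vectors, discarding each vector for which it fails. With probability at least $1-(1+\log n)/(p\ell)$, column $d$ has no free position after $j+\ell$ vectors.*

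*Proof.* (i) Let $y\in Y$ agree with $h\mathbf e_d^\top$ on $\Pi$. It depends only on the entries $h_v$ with $(v,d)\in\Pi$. Given these, the events $h_v=y_{vd}$ at the free positions are independent, and each has probability at most $1-p$. If one of them fails, then $h\mathbf e_d^\top-y$ vanishes on $\Pi$ but not at that position, which is the new pivot.

(ii) The expected number of discarded vectors is at most
$$\sum_{i=1}^n\frac{(1-p)^i}{1-(1-p)^i}\le\sum_{i=1}^n\frac1{pi}\le\frac{1+\log n}{p}.$$
Apply Markov's inequality. □

### B.2 A small rigid base

Under the hypothesis of Theorem 2, choose integers $\ell$ with
$$\ell=o(m_{\min}),\qquad p\ell/\log M\to\infty.$$
Call a probability *negligible* if it is $M^{-\omega(1)}$. A *base* is a fixed choice of $\ell$ units from each mode. Let $a_d$ be the indicator of the base units of mode $d$, and put $\alpha^0=\sum_da_d$ and $F^0=HA(\alpha^0)$. An entry of $F^0$ is zero with probability at most $e^{-p\ell}$. So on any fixed set of $O(M)$ sites, $F^0$ is entrywise positive except with negligible probability.

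**Lemma 6** (Base). *Fix a set $V_0$ of $n_0=128D+129\ell$ sites. Except with negligible probability, the following holds. If $\dot\alpha$ is supported on the base, $N$ has zero diagonal, and $HA(\dot\alpha)=\operatorname{diag}(\dot c)F^0+F^0N$ on the rows $V_0$, then $N=0$, $\dot\alpha=t\alpha^0$ and $\dot c=t$ on $V_0$, for some $t$.*

*Proof.* All vectors in this proof are indexed by base units, including the rows $h_v$ of $H$. Let $\mathcal X_d$ be the space of vectors that are constant on each mode other than $d$. It has dimension $\ell+D-1$. With $\circ$ the entrywise product, put
$$x_d=\dot\alpha\circ a_d-\sum_jN_{jd}a_j\in\mathcal X_d.$$
The equation reads $x_d^\top h_v=\dot c_v\,a_d^\top h_v$, so $q_{a_1,a_d,x_1,x_d}(h_v)=0$ for $v\in V_0$.

Fix $d\ne1$ and expose the rows one at a time. Let $\mathcal K$ be the linear space of pairs $(x,y)\in\mathcal X_1\times\mathcal X_d$ for which $q_{a_1,a_d,x,y}$ vanishes on the rows exposed so far. It contains $(a_1,a_d)$. Put $k=\dim\mathcal K-1$. We claim that the next row lowers $k$ with probability at least $\frac1{32}\min\{1,pk\}$.

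Couple the set $U$ of Lemma 4 so that it contains two independent Bernoulli($p$) sets $U_1$ and $U_2$. With probability at least $1-2e^{-p\ell}\ge1/2$, the set $U_1$ contains a unit $f$ of mode $1$ and a unit of mode $d$. The subspace $\{(x,y)\in\mathcal K:x_f=0\}$ has dimension $k$. Hence there are at least $k/2$ units $f'$ for which one of its elements has $(x_{f'},y_{f'})\ne0$. With probability at least $1-e^{-pk/2}$, the set $U_2$ contains such a unit.

The corresponding element is nonzero on $U$ and has $x_f=0$, so it is not a multiple of $(a_1,a_d)$ on $U$. By Lemma 4(ii), its form does not vanish on $\mathbb R^U$. Lemma 4(i) now gives the lower bound $\frac18(1-e^{-pk/2})\ge\frac1{32}\min\{1,pk\}$, as claimed.

Initially $k<k_0:=2(\ell+D)$. The probability that $k\ge1/p$ after $64k_0$ rows is at most
$$\Pr\big[\operatorname{Binomial}(64k_0,1/32)<k_0\big]\le e^{-k_0/4}.$$
Once $k<1/p$, each row multiplies the expectation of $k$ by at most $1-p/32$. After $64k_0+\ell=n_0$ rows, therefore, $k=0$ except with probability $e^{-k_0/4}+k_0e^{-p\ell/32}$. This remains negligible after a union bound over $d$.

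We conclude that $x_d=ta_d$ for all $d$, with a common $t$ determined by $x_1$. Thus $N=0$ and $\dot\alpha=t\alpha^0$. Positivity of $F^0$ gives $\dot c=t$ on $V_0$. □

### B.3 Above the threshold

**Proof of Theorem 2(a).** We show that a fixed unit $e$ is braced except with negligible probability. A union bound then covers all units.

*Choice of sites.* Put $n=\lceil(1+\delta/2)(L^\star+128D)\rceil=O(M)$. By Chernoff bounds, except with negligible probability, at least $n$ sites lie outside $e$ and at least three lie inside. Condition on column $e$ of $H$, and fix a set $C$ of $n$ outside sites and three inside sites $v_1,v_2,v_3$. The other columns keep their law.

Choose a base that avoids $e$, and a set $V_0\subset C$ of size $n_0$. For large $M$ we have $n-n_0\ge L^\star+2\ell$. The integers $n-n_0-m_d-\ell$ are therefore nonnegative. Their sum is at least $n-n_0$, because $(D-1)(L^\star+2\ell)\ge M+D\ell$. So we can partition $C\setminus V_0$ into sets $V_1,\dots,V_D$ with
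$$|V_d|\le n-n_0-m_d-\ell.$$

*The set $C$ is a core.* Expose the base columns. We may assume that $F^0$ is positive on $C$ and that the conclusion of Lemma 6 holds. Consider the linear map
$$\Lambda(\dot c,\dot\alpha,N)=HA(\dot\alpha)-\operatorname{diag}(\dot c)F^0-F^0N$$
on the rows $C$, with $\dot\alpha$ indexed by $E\setminus\{e\}$ and $N$ of zero diagonal. Let $Y$ be the image of the triples whose $\dot\alpha$ is supported on the base, and put
$$\Pi_0=(V_0\times[D])\cup\bigcup_{d=1}^D(V_d\times\{d\}).$$
Suppose that the image of such a triple vanishes on $\Pi_0$. By Lemma 6, $N=0$ and $\dot\alpha=t\alpha^0$, so row $v$ of the image is $(t-\dot c_v)(F^0_v)^\top$. Each row meets $\Pi_0$ and $F^0$ is positive. Hence the triple is $t(\mathbf 1,\alpha^0,0)$ and its image is zero.

Restriction to $\Pi_0$ is thus injective on $Y$, so $\Pi_0$ contains a pivot set for $Y$. Column $d$ has at least $m_d+\ell$ free positions. Expose the other units $f\ne e$ one at a time, and apply Lemma 5(i) to column $f$ of $H$, restricted to $C$, in column $\sigma(f)$. At least $\ell$ positions are free at every step, so all steps succeed except with probability $Me^{-p\ell}$.

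The matrices contributed by these units are then linearly independent modulo $Y$. Every element of $\ker\Lambda$ therefore has $\dot\alpha$ supported on the base, and so $\ker\Lambda$ is the line through $(\mathbf 1,\alpha^0,0)$. In particular, every unit $f\ne e$ meets $C$, so $E(C)=E\setminus\{e\}$ and $I(C)=[D]$. Passing from $\alpha^0$ to generic amplitudes cannot lower the rank of (2). Thus $C$ is a core.

*The three rows are not collinear.* Except with probability $2e^{-p(m_{\min}-1)/4}$, there are units $f,f'\ne e$ of modes $1$ and $2$ that meet $\{v_1,v_2,v_3\}$ exactly in $v_1$ and $v_2$, respectively. Consider the determinant of the first two coordinates of $F_{v_1}-F_{v_3}$ and $F_{v_2}-F_{v_3}$. The monomial $\alpha_f\alpha_{f'}$ has coefficient one in it, so it is nonzero for generic amplitudes. Hence $e$ is braced.

*Consequences.* Let all units be braced and the amplitudes generic. Lemma 3 gives $\operatorname{rank}F=D$, and (B2) is automatic. By Theorem 1, $F$ is identifying.

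By (4), every equivalent model yields a rival $(\hat A,R,c)$. By Lemma 3, $R$ is monomial and $\hat AR=A(\beta)$ for some $\beta$. Equation (3) says that $(c,\beta,0)$ restricts to a motion of each core constructed above. So $\beta_f/\alpha_f$ is constant on $E\setminus\{e\}$ for every $e$, hence constant on $E$. Therefore $\hat A$ is a scalar multiple of $AR^{-1}$. □

### B.4 Below the threshold

**Proof of Theorem 2(b).** We construct the solution required by Proposition 1. Since $L\le M$, the failure probability in Lemma 5(ii) tends to zero.

*Case 1: $L\le m_{\max}-\ell$.* Let $d$ be a largest mode. By Lemma 5(ii), started from $Y=0$, the columns of $H$ assigned to $d$ span $\mathbb R^L$ with probability tending to one. They then represent column $j$ of $F$ for any $j\ne d$. This gives a solution with $\dot c=0$ and $N=\mathbf e_j\mathbf e_d^\top$.

*Case 2: $L>m_{\max}-\ell$.* For large $M$ we have $(1-\delta)L^\star>(1-\delta/2)m_{\max}$. This forces $L^\star=M/(D-1)$. Since $M\le Dm_{\max}$, it also forces $D<2/\delta$. The integers $L-m_d+2\ell$ are positive, and their sum is
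$$DL-M+2D\ell\le L-\delta M+2D\ell\le L.$$
Partition the sites into $V_1,\dots,V_D$ with $|V_d|\ge L-m_d+2\ell$.

Choose and expose a base, so that $F^0$ is positive with probability tending to one. Then $\bigcup_d(V_d\times\{d\})$ is a pivot set for $Y=\{\operatorname{diag}(\dot c)F^0:\dot c\in\mathbb R^L\}$. Column $d$ has at most $m_d-2\ell$ free positions, and mode $d$ has $m_d-\ell$ unexposed units. Apply Lemma 5(ii) to each of the boundedly many modes. With probability tending to one, the map
$$(\dot c,\dot\alpha)\mapsto HA(\dot\alpha)-\operatorname{diag}(\dot c)F^0$$
is onto $\mathbb R^{L\times D}$. It stays onto when $\alpha^0$ is replaced by generic amplitudes. Every $N$ then extends to a solution. □

For the last sentence of Theorem 2, note that when $L\le M$ there are no anchors with probability tending to one. In either case above, the curve of rivals in the proof of Proposition 1 exists whatever the rank of $F$, so some mode is not pinned. By Lemma 3, that mode has no braced unit, and (B1) fails.

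## C PROOF OF THE UNIFORM GUARANTEE

We may assume that $L\ge90M$, since otherwise Theorem 3 is empty. Put $\eta=14M/L$. Let $h$ be an independent copy of a row of $H$, and say that a row *meets* a set of units if it has a one in that set.

**Lemma 7** (Three uniform events). *With probability at least $1-3e^{-M}$, the incidence has all of the following properties.*

*(i) If $q=q_{a,b,x,y}$ vanishes on every row of $H$, then $\Pr[q(h)\ne0]\le\eta$.*

*(ii) If $S,\hat S\subseteq E$ and every row that meets $S$ also meets $\hat S$, then $\Pr[h\text{ meets }S\text{ but not }\hat S]\le\eta$.*

*(iii) If $S\subseteq E$ and $\Pr[h\text{ meets }S]\le5\eta$, then fewer than $90M$ rows meet $S$.*

*Proof.* (i) Call $\xi=(a,b,x,y)\in\mathbb C^{4M}$ *bad* if $\Pr[q_\xi(h)\ne0]>\eta$. For a fixed row, $q_\xi$ is a polynomial of degree at most two in $\xi$. We use the Bézout inequality (Heintz, 1983) in the following form. If such a polynomial does not vanish identically on an irreducible variety $W$, then the irreducible components of its zero set in $W$ have smaller dimension and total degree at most $2\deg W$.

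Expose the rows in order. Maintain a finite family of irreducible varieties, each containing a bad point, that covers all bad points whose forms vanish on the exposed rows. Start from $\mathbb C^{4M}$, or from the empty family if no point is bad. When the polynomial of a new row does not vanish identically on a member $W$, replace $W$ by those components of the zero set that contain a bad point.

Give $W$ the weight $4^{\dim W}\deg W$. Since $W$ contains a bad point, it is replaced with probability at least $\eta$, and its replacements carry at most half of its weight. The expected total weight after $L$ rows is therefore at most
$$4^{4M}(1-\eta/2)^L\le e^{(4\log4-7)M}\le e^{-M}.$$
A nonempty family has weight at least one, so (i) fails with probability at most $e^{-M}$.

(ii) A union bound over pairs $(S,\hat S)$ gives failure probability at most $4^M(1-\eta)^L\le e^{-M}$.

(iii) For fixed $S$, the number of rows that meet $S$ is binomial with mean at most $70M$. It reaches $90M$ with probability at most $e^{20M}(7/9)^{90M}\le e^{-2M}$. A union bound over the $2^M$ sets gives failure probability at most $e^{-M}$. □

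**Proof of Theorem 3.** Assume the three properties of Lemma 7. Let $F=HA$ be legal, and suppose that mode $d$ is not pinned. Take a rival in which no row of $R$ is a multiple of $\mathbf e_d^\top$. Each row of $R$ is then a nonzero functional on the hyperplane $\{\phi:\phi_d=0\}$. So this hyperplane contains a vector $\phi$ for which $R\phi$ has no zero entry. Put
$$a=A\mathbf e_d,\qquad b=A\phi,\qquad x=\hat AR\mathbf e_d,\qquad y=\hat AR\phi.$$
Let $S$ be the set of units of mode $d$, and let $\hat S$ be the set of units that the rival assigns. Then $a$ has support $S$, $b$ vanishes on $S$, $y$ has support $\hat S$, and $x$ vanishes outside $\hat S$. By (3), the form $q=q_{a,b,x,y}$ vanishes on every row of $H$. Since all gains are nonzero, every row that meets $S$ also meets $\hat S$.

We claim that $q$ is not identically zero on $\mathbb R^U$ whenever $U$ meets both $S$ and $\hat S$. Suppose otherwise. As $a_U$ and $y_U$ are nonzero, so is $b_U$. The supports of $a_U$ and $b_U$ are disjoint, so Lemma 4(ii) gives $(x_U,y_U)=t(a_U,b_U)$, and $t\ne0$. Take $f\in U\cap S$. Then $x_f=ta_f\ne0$, so $f\in\hat S$ and $y_f\ne0$. But $y_f=tb_f=0$, a contradiction.

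In the coupling of Lemma 4, the support of $h$ lies in $U$. Lemma 4(i) and properties (i) and (ii) therefore give
$$\eta\ \ge\ \Pr[q(h)\ne0]\ \ge\ \tfrac14\Pr[h\text{ meets }S\text{ and }\hat S]\ \ge\ \tfrac14\big(\Pr[h\text{ meets }S]-\eta\big).$$
Thus $\Pr[h\text{ meets }S]\le5\eta$, and by property (iii) the footprint of $d$ has fewer than $90M$ sites. This proves the first assertion. The second follows from Lemma 2. □
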